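# Global Least Squares in Geodesic Regression: Existence on Analytic Manifolds of Finite Volume, and Uniqueness Only in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract** Geodesic regression fits a geodesic to manifold-valued responses by minimizing a sum of squared distances. Its existence and uniqueness theory has been local, comparing only geodesics that stay near the data. This paper treats the global problem for any fixed design with at least three distinct covariate values, and proves two rigidity theorems. The first concerns complete real-analytic manifolds of finite volume. There, a least-squares geodesic exists for all data if and only if the covariate differences are commensurable and the manifold is finitely covered by a Riemannian product of a flat torus, compact symmetric spaces, and manifolds with periodic geodesic flow. Otherwise, every noiseless data set has arbitrarily small perturbations with no least-squares geodesic. Moreover, under small Gaussian noise about any geodesic at which the model has full rank, the local estimate is then beaten by another geodesic with asymptotic probability at least one half. The second theorem states that Euclidean space is the only complete smooth manifold on which the fitted values exist and are unique for all data.

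**Keywords** Geodesic regression · Least squares · Symmetric spaces · Multiple recurrence · Holonomy

## 1 Introduction

Least-squares regression in a vector space rests on the fact that every data set has exactly one best fit. Geodesic regression (Fletcher 2013; Niethammer et al. 2011) carries the method to responses such as rotations and shapes by replacing lines with geodesics of a Riemannian manifold. Its estimator is defined as a minimizer over all geodesics, so the first question about it is on which manifolds this definition makes sense.

For the Fréchet mean the corresponding answers are generous. A mean exists on every complete manifold. It is unique for data in a small ball, and for all data when the manifold is simply connected and nonpositively curved (Karcher 1977; Kendall 1990; Afsari 2011).

For regression, Fletcher (2013) gave an existence and uniqueness result on symmetric spaces, restricted to geodesics close to the data. He asked whether the theory extends to other manifolds, noted that a better solution might lie outside the restricted class, and remarked on the unexpected need for a restriction in negative curvature. Hanik and von Tycowicz (2026) obtained local results for a bi-invariant estimator on Lie groups. Schötz (2022, Remark 6) observed that fast geodesics on a circle fit any data arbitrarily well when the covariates are rationally independent, and therefore bounded the speed. That observation says nothing about equally spaced covariates.

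The closest geometric work concerns rank rigidity. Ballmann (1985) and Burns and Spatzier (1987) characterized higher-rank symmetric spaces of nonpositive curvature by parallel Jacobi fields. We follow Ballmann's strategy of passing from such fields to holonomy. Without a curvature assumption these fields alone do not force symmetry (Spatzier and Strake 1990), and further hypotheses are needed (Eschenburg and Olmos 1994). In particular, Molina and Olmos (1997) proved that a locally irreducible manifold is locally symmetric if almost every geodesic lies in a compact flat of dimension at least two. Midpoints of long geodesics also appear in the blocking problem (Gutkin and Schroeder 2006; Burns and Gutkin 2008). No flats, curvature bounds or blocking sets are assumed here.

The purpose of this paper is to show that the global least-squares problem determines the geometry. Throughout, the design has at least three distinct values. Theorem 1 classifies the analytic manifolds of finite volume, and the designs, for which the estimator always exists. Up to finite covers and factors whose geodesics are all closed, the manifolds are the symmetric spaces. The same conclusion follows from a hypothesis that looks much weaker: near a single geodesic of full rank, the local estimate is globally optimal with limiting probability above one half. Theorem 2 shows that on a complete smooth manifold, existence and uniqueness for all data force Euclidean geometry.

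## 2 Linear Regression as a Nearest-Point Problem

Fix covariates $x_1,\dots,x_N\in\mathbb R$, called the *design*. For responses in $\mathbb R^n$, the possible vectors of fitted values form the set

$$G=\{(\alpha+x_i\beta)_{i=1}^N:\alpha,\beta\in\mathbb R^n\}.$$

Least squares selects the point of $G$ nearest to the data. This point exists because $G$ is closed, and it is unique because $G$ is convex. On a manifold we will study the analogous set.

An affine change of the covariate does not alter $G$, in either setting. We therefore assume that

$$0=x_1\le x_2\le\dots\le x_N=1,\qquad 0<x_i<1\ \text{ for some } i .$$

The design is *commensurable* if all of these normalized values are rational.

## 3 Geodesic Regression

Let $M$ be a connected, complete, smooth Riemannian manifold of dimension $n\ge1$. For $v\in TM$, write $\gamma_v(t)=\mathrm{Exp}(tv)$, let $\phi_tv=\gamma_v'(t)$ be the geodesic flow, and let $P_v$ be parallel transport along $\gamma_v$ from time 0 to time 1.

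We identify $T_vTM$ with the space of Jacobi fields along $\gamma_v$, that is, the solutions of

$$J''+R(J,\gamma_v')\gamma_v'=0. \tag{1}$$

Then $d\phi_tJ=J(\cdot+t)$. A field is *horizontal* if $J'(0)=0$ and *vertical* if $J(0)=0$. Lengths in $TM$ refer to the Sasaki metric $\|J(0)\|^2+\|J'(0)\|^2$. The flow preserves the symplectic form $\omega(J,K)=\langle J',K\rangle-\langle J,K'\rangle$ and the associated Liouville measure.

### 3.1 Least Squares Estimation

Give $M^N$ the product metric, and define

$$\Phi:TM\to M^N,\qquad \Phi(v)=(\gamma_v(x_i))_{i=1}^N,\qquad G=\Phi(TM).$$

A *least-squares estimate* for the data $y\in M^N$ is a minimizer over $TM$ of

$$E_y(v)=\frac12\sum_{i=1}^N d(\gamma_v(x_i),y_i)^2=\frac12\,d(\Phi(v),y)^2. \tag{2}$$

Its image under $\Phi$ is the vector of *fitted values*.

The differential of the model is $d\Phi_vJ=(J(x_i))_i$. Denote its image by $\mathcal T_v$ and the orthogonal complement of the image by $\nu_v$. We call $v$ *regular* if $d\Phi_v$ is injective, which is the usual full-rank condition. Regular vectors form an open set containing the zero section. They are dense, because conjugate points along a geodesic are isolated.

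### 3.2 Local Estimates and Tangent Cones

Let $v_0$ be regular, and let $V$ be a neighborhood of $v_0$ on which $\Phi$ is an embedding. Each $y$ in a small tubular neighborhood $U$ of $\Phi(v_0)$ has a unique nearest point $\Phi(v)$ in $\Phi(V)$, and $y=\mathrm{Exp}_{\Phi(v)}\epsilon$ with $\epsilon\in\nu_v$. We call $v$ the *local estimate* and $\epsilon$ the *residual*.

Consider the model

$$Y_i=\mathrm{Exp}_{\gamma_{v_0}(x_i)}(\sigma\zeta_i),$$

where the $\zeta_i$ are independent standard Gaussian tangent vectors. Let $p(v_0,\sigma)$ be the probability that $Y\in U$ and the local estimate minimizes $E_Y$ over all of $TM$. Its limiting behavior as $\sigma\to0$ does not depend on $U$ or $V$.

The *tangent cone* of $G$ at $z$ is the set of limits of $\mathrm{Log}_z(z_m)/r_m$, where $z_m\in G$ and $r_m\downarrow0$. It is unchanged if $G$ is replaced by its closure $\overline G$. At $\Phi(v)$ it contains $\mathcal T_v$, and it can be larger because of very fast geodesics. Define the Borel set

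$$W=\{v\text{ regular}:\text{ the tangent cone of }G\text{ at }\Phi(v)\text{ equals }\mathcal T_v\}.$$

**Lemma 1** *If $W$ has measure zero, then $\limsup_{\sigma\to0}p(v_0,\sigma)\le1/2$ for every regular $v_0$.*

*Proof* Let $H\subset U$ be the set of data whose local estimate is a global minimizer. If such data have coordinates $(v,\epsilon)$, the first variation formula gives $\langle\epsilon,\tau\rangle\le0$ for every $\tau$ in the tangent cone at $\Phi(v)$. For $v\notin W$, this confines $\epsilon$ to a half-space of $\nu_v$.

Take $U$ invariant under the involution $\iota(v,\epsilon)=(v,-\epsilon)$. By Fubini's theorem, $H\cap\iota H$ has measure zero. In normal coordinates at $\Phi(v_0)$, the maps $\sigma^{-1}\iota(\sigma\,\cdot)$ converge in $C^1$ on compact sets to an orthogonal reflection. Hence $\Pr(Y\in H)-\Pr(Y\in\iota H)\to0$, while the sum of these two probabilities is at most one. □

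## 4 Global Theory of Least Squares

### 4.1 Symmetric Spaces, Besse Manifolds, and Recurrence

A *Besse manifold* is one whose unit-speed geodesics are all closed with a common period (Besse 1978). Spheres, projective spaces and Zoll surfaces are examples. We will consider Riemannian products

$$\mathbb T^k\times M_1\times\dots\times M_r, \tag{3}$$

where $\mathbb T^k$ is a flat torus and each $M_j$ is a simply connected compact symmetric space or Besse manifold. Either $k$ or $r$ may be zero. The maximal flats of a compact symmetric space are congruent tori, and every vector is tangent to one of them (Helgason 1978). Consequently, every tangent vector of (3) is tangent to an immersed totally geodesic flat torus $\mathbb R^l/\Lambda$ of one fixed shape.

We use the following published results.

**Multiple recurrence** (Furstenberg and Katznelson 1978). If $T_1,\dots,T_N$ are commuting measure-preserving transformations of a finite measure space and $A$ has positive measure, then $\bigcap_iT_i^{-s}A$ has positive measure for arbitrarily large integers $s$. When $M$ has finite volume, this applies to $T_i=\phi_{x_i}$ on the vectors of length at most any given constant.

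**Analytic holonomy and the de Rham decomposition** (Kobayashi and Nomizu 1963, Chaps. II–IV). For an analytic metric, the holonomy algebra $\mathfrak h$ at a point is spanned by the endomorphisms $R(X,Y)$ and their covariant derivatives of all orders. The universal cover splits as $\tilde M=\mathbb R^k\times M_1\times\dots\times M_r$, and $\mathfrak h$ is the direct sum of algebras acting irreducibly on the nonflat factors $M_j$. Isometries preserve the Euclidean factor and permute the others.

**The holonomy theorem** (Berger 1955; Simons 1962). For each $j$, either the holonomy group of $M_j$ is transitive on the unit sphere, or $M_j$ is a symmetric space of rank at least two.

We also use repeatedly that an analytic function on a connected manifold is identically zero if it vanishes on a set of positive measure.

### 4.2 Existence

**Theorem 1** *Let $M$ be a connected, complete, real-analytic Riemannian manifold of finite volume. Fix a design with at least three distinct values. The following are equivalent.*

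*(a) Every $y\in M^N$ has a least-squares estimate.*

*(b) Every $y$ in some neighborhood of some point of $G$ has a least-squares estimate.*

*(c) There is a regular $v_0$ with $\limsup_{\sigma\to0}p(v_0,\sigma)>1/2$.*

*(d) The design is commensurable, and $M$ has a finite Riemannian cover of the form (3).*

*(e) There is a constant $C$ such that every $y\in M^N$ has a least-squares estimate with $\|v\|\le C$.*

The main implication is (c) ⇒ (d), which occupies Sects. 4.3 and 4.4. We first prove the others.

*Proof of (d) ⇒ (e) ⇒ (a) ⇒ (b) ⇒ (c)* Assume (d), and let $b$ be a common denominator of the $x_i$. If $v$ is tangent to a torus $\mathbb R^l/\Lambda$ as above, then $\Phi(v+b\lambda)=\Phi(v)$ for all $\lambda\in\Lambda$. Thus $G$ is the image of a compact set $\{\|v\|\le C\}$, which gives (e). The next two implications are immediate.

Assume that (b) holds on an open set $U$. Data in $\overline G$ have a least-squares estimate only if they lie in $G$. Therefore $G\cap U=\overline G\cap U$, which is a nonempty Baire space. Cover $TM$ by countably many compact sets $B$ of two kinds: those consisting of nonregular vectors, and those having a neighborhood on which $\Phi$ is an embedding. By Baire's theorem, there are an open set $U_1$ and one such $B$ with $\emptyset\ne G\cap U_1\subset\Phi(B)$.

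The open set $\Phi^{-1}(U_1)$ contains a regular $v_0$, so $\Phi(B)$ has positive $2n$-dimensional Hausdorff measure. By the area formula, $B$ is of the second kind. Hence $G\cap U_1$ lies in an embedded $2n$-manifold, and $\Phi$ maps each small neighborhood $V$ of $v_0$ onto an open subset of that manifold. So $G$ coincides with $\Phi(V)$ near $\Phi(v_0)$, and $p(v_0,\sigma)\to1$. □

### 4.3 Recurrence and Parallel Jacobi Fields

Assume (c). By Lemma 1, $W$ has positive measure. Let $W'$ be the set of $\xi\in TM$ for which

$$\{(t,u)\in\mathbb R\times(0,\infty):u\,\phi_t\xi\in W\}$$

has positive area. Each map $\xi\mapsto u\phi_t\xi$ is a diffeomorphism, so $W'$ has positive measure by Fubini's theorem.

To record velocities as well as fitted values, let $Z\subset(TM)^N$ be the closure of the set of tuples $(\phi_{x_is}\eta)_i$, with $\eta\in TM$ and $s\in\mathbb R$. For such a tuple $z$ we have $\gamma_{z_i}(t+x_iu)=\gamma_\eta(t+x_i(s+u))$. Passing to limits gives

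$$(\gamma_{z_i}(t+x_iu))_i\in\overline G\qquad(z\in Z,\ t,u\in\mathbb R). \tag{4}$$

*Every $z\in Z$ is a limit of tuples $(\phi_{x_is_m}\eta_m)_i$ with $s_m\to\infty$.* Indeed, the set of these limits is closed and invariant under $z\mapsto(\phi_{x_is}z_i)_i$. It contains every diagonal point $\bar\xi=(\xi,\dots,\xi)$, by multiple recurrence applied to small balls about $\xi$.

Let $\mathcal P(\xi)\subset T_\xi TM$ be the space of parallel Jacobi fields along $\gamma_\xi$. These fields are horizontal. Let $R_t$ be the symmetric operator $R(\cdot,\gamma_\xi'(t))\gamma_\xi'(t)$ in a parallel frame. By analyticity in $t$, the initial values of $\mathcal P(\xi)$ form the kernel of $\int_0^1R_t^2\,dt$. This operator is analytic in $\xi$, so $\mathcal P$ is an analytic distribution on an open set $O\subset TM$ of full measure.

The next lemma says that $Z$ can approach the diagonal only along $\mathcal P$.

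**Lemma 2** *Let $\xi\in W'$. Suppose that $z^m\in Z\setminus\{\bar\xi\}$ converge to $\bar\xi$ and that $z_1^m=\xi$. Then $z_N^m\ne\xi$ for large $m$. In any chart, every limiting direction of $z^m_N-\xi$ belongs to $\mathcal P(\xi)$.*

*Proof* Put $r_m=\max_i|z_i^m-\xi|$. Any subsequence has a further subsequence along which $(z_i^m-\xi)/r_m\to J_i$ for all $i$. The Jacobi fields $J_i$ are not all zero, and $J_1=0$. It suffices to prove that $J=J_N$ is parallel and that $J_i=x_iJ$.

By (4), the vector $(J_i(t+x_iu))_i$ lies in the tangent cone of $G$ at $\Phi(u\phi_t\xi)$. So, for $(t,u)$ in a set of positive area, there is a Jacobi field $K$ along $\gamma_\xi$ with

$$K(t+x_iu)=J_i(t+x_iu)\quad\text{for all }i. \tag{5}$$

In a parallel frame, (5) is a linear system in $2n$ unknowns. The minors of order $2n+1$ of its augmented matrix are analytic in $(t,u)$, so they vanish identically. The coefficient matrix has rank $2n$ for small $u\ne0$. Hence (5) is solvable for every $t$ and all small $u\ne0$.

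Fix $t$. The first equation is $K(t)=0$, so (1) gives $K(t+h)=hK'(t)+O(|h|^3\|K'(t)\|)$. The last equation then gives $uK'(t)=J(t+u)+O(u^2)$, and therefore

$$J_i(t+x_iu)=x_iJ(t+u)+O(u^2).$$

The constant terms give $J_i=x_iJ$. The linear terms give $(x_i^2-x_i)J'=0$. Since some $x_i$ lies strictly between 0 and 1, we get $J'=0$. □

In the other direction, we can move freely along $\mathcal P$ within $Z$. The reason is that $tJ(t)$ is a Jacobi field whenever $J$ is a parallel one. This shearing argument is modeled on that of Mautner (1957).

**Lemma 3** *Suppose that $s_m\to\infty$ and $(\phi_{x_is_m}\eta_m)_i\to z$. Let $c:[0,1]\to O$ be an integral curve of a smooth local section of $\mathcal P$, with $c(0)=z_N$ and length $a$. For large $m$ there are curves $\eta_m(\tau)$ starting at $\eta_m$ such that $\phi_{s_m}\eta_m(\tau)\to c(\tau)$ uniformly, and $\tau\mapsto\phi_{x_is_m}\eta_m(\tau)$ has length at most $x_ia+o(1)$.*

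*In particular, for any $z\in Z$ and any such $c$, there is $z'\in Z$ with $z_1'=z_1$, $z_N'=c(1)$, and $d(z_i,z_i')\le a$ for all $i$.*

*Proof* Let $X$ be the section. Define a vector field $X_m$ whose value at $\zeta$ is the Jacobi field $t\mapsto(1+t/s_m)X(\zeta)(t)$. Then $X_m\to X$ smoothly on compact sets. The integral curves $c_m$ of $X_m$ starting at $\phi_{s_m}\eta_m$ therefore converge to $c$.

Put $\eta_m(\tau)=\phi_{-s_m}c_m(\tau)$. Evaluating the Jacobi field and its derivative at $t=(x_i-1)s_m$ shows that $\phi_{x_is_m}\eta_m(\tau)$ has speed at most $(x_i+1/s_m)\|X(c_m(\tau))\|$. This gives the length bound. For the last statement, take a convergent subsequence of the tuples at $\tau=1$ and recall that $x_1=0$. □

Together, the two lemmas turn approximate returns of the flow into exact ones.

**Lemma 4** *There are a coordinate box $\mathcal N\subset O$ and an analytic coordinate projection $q=(q_\alpha)$ on it with $\ker dq=\mathcal P$. There is also a set $A\subset\mathcal N$ of positive measure with the following property. For each $\xi\in A$ there are $s_m\to\infty$ and $\eta_m$ such that $(\phi_{x_is_m}\eta_m)_i\to\bar\xi$ and*

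$$q\circ\phi_{s_m}=q \tag{6}$$

*on the connected component $C_m$ of $\mathcal N\cap\phi_{-s_m}\mathcal N$ that contains $\eta_m$.*

*Proof* Let $\xi\in W'\cap O$, and let $X,X'$ be local analytic sections of $\mathcal P$. Starting at $\bar\xi$, apply Lemma 3 along $X$, $X'$, $-X$ and $-X'$, each for time $h$. This gives tuples in $Z$ that tend to $\bar\xi$, with first entry $\xi$ and last entry

$$\xi+h^2[X,X'](\xi)+o(h^2).$$

By Lemma 2, $[X,X'](\xi)\in\mathcal P(\xi)$. By analyticity, $\mathcal P$ is involutive near any density point of $W'\cap O$. Frobenius' theorem gives $\mathcal N$ and $q$, with $W'\cap\mathcal N$ of positive measure.

Let $A_\delta$ be the Borel set of $\xi\in\mathcal N$ with the following property: whenever $z\in Z$, $z_1=\xi$ and $\max_id(z_i,\xi)<\delta$, we have $z_N\in\mathcal N$ and $q(z_N)=q(\xi)$.

Every $\xi\in W'\cap\mathcal N$ lies in some $A_\delta$. Otherwise there are $z^m\to\bar\xi$ in $Z$ with $z_1^m=\xi$ and $q(z_N^m)\ne q(\xi)$. Let $\Sigma$ be the coordinate slice through $\xi$ complementary to the fibers of $q$. Use Lemma 3 to move $z_N^m$ onto $\Sigma$ along a straight coordinate segment in its fiber. The new tuples still tend to $\bar\xi$, and their last entries lie in $\Sigma\setminus\{\xi\}$. This contradicts Lemma 2.

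Fix $\delta$ such that $A_\delta$ has positive measure, and let $A$ be the set of its density points in $\mathcal N$. For $\xi\in A$ and $\rho<\delta/2$, apply multiple recurrence to $A_\delta\cap B(\xi,\rho)$. For arbitrarily large $s$, a set of $\eta$ of positive measure has all $\phi_{x_is}\eta$ in this intersection. These $\eta$ satisfy $q(\phi_s\eta)=q(\eta)$. Some component of $\mathcal N\cap\phi_{-s}\mathcal N$ contains a set of them of positive measure, and by analyticity the identity holds on that whole component. Now let $\rho\to0$. □

### 4.4 Holonomy and the Proof of the Classification

**Lemma 5** *If $\xi\in\mathcal N$ and $J\in\mathcal P(\xi)$, then $J(0)$ is orthogonal to $\mathfrak h\xi$.*

*Proof* Let $f=\{q_\alpha,q_\beta\}$ be the Poisson bracket of two components of $q$. Since the flow is symplectic, (6) gives $f\circ\phi_{s_m}=f$ on $C_m$.

Take $\xi\in A$ and a short integral curve $c\subset\mathcal N$ of a section of $\mathcal P$, starting at $\xi$. The curves $\eta_m(\tau)$ of Lemma 3 shrink to $\xi$, and their images under $\phi_{s_m}$ converge to $c$. For large $m$ they therefore stay in $C_m$. Passing to the limit gives $f(c(\tau))=f(\xi)$. Thus $df$ annihilates $\mathcal P$ on $A$, and by analyticity on $\mathcal N$.

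The symplectic complement $\mathcal P^\omega$ is spanned by the Hamiltonian fields of the $q_\alpha$. Up to sign, their brackets are the Hamiltonian fields of the functions $f$, which we have just shown to lie in $\mathcal P^\omega$. So $\mathcal P^\omega$ is involutive. (This is Libermann's criterion; see Libermann and Marle 1987.)

Any two horizontal vectors are $\omega$-orthogonal, so $\mathcal P^\omega$ contains all horizontal vector fields, and hence all their iterated brackets. Write $h$ and $v$ for horizontal and vertical lifts. For vector fields $X,Y$ and an endomorphism field $S$ on $M$,

$$[X^h,Y^h]=[X,Y]^h-(R(X,Y)\xi)^v,\qquad[X^h,(S\xi)^v]=((\nabla_XS)\xi)^v.$$

Hence $(S\xi)^v\in\mathcal P^\omega$ for every $S\in\mathfrak h$. This means that $\langle J(0),S\xi\rangle=0$. □

*Proof of (c) ⇒ (d)* Write $M=\tilde M/\Gamma$, and decompose tangent vectors of $\tilde M$ as $\xi=(\xi_0,\xi_1,\dots,\xi_r)$. Call $\xi$ *generic* if $\xi_j\ne0$ for each $j\ge1$ and, in each factor with nontransitive holonomy, $\xi_j$ is tangent to only one maximal flat. Generic vectors form an open set of full measure.

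Let $F_j(\xi_j)$ be that maximal flat, or the geodesic through $\xi_j$ if the holonomy of $M_j$ is transitive. In both cases its tangent space is the orthogonal complement of $\mathfrak h\xi_j$ in the factor. In the symmetric case, both spaces equal $\{w:R(w,\xi_j)=0\}$. We will use the following consequence.

$(*)$ *If $w\in T_pM_j$ is tangent to $F_j(\xi_j)$ for a nonempty open set of $\xi_j\in T_pM_j$, then $w=0$.*

Indeed, $\langle Sw,\xi_j\rangle=-\langle w,S\xi_j\rangle=0$ on that open set for every $S\in\mathfrak h$. So $\mathfrak hw=0$, and irreducibility gives $w=0$.

Put $F(\xi)=\mathbb R^k\times\prod_jF_j(\xi_j)$. Vectors tangent to this flat generate parallel Jacobi fields along $\gamma_\xi$. By Lemma 5, there are no others when $\xi$ is generic and lies over $\mathcal N$. Near such a $\xi$, the fibers of $q$ therefore consist of the translates $P_w\eta$ of a vector $\eta$ by small vectors $w$ tangent to $F(\eta)$.

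*Step 1: a deck transformation that translates along flats.* Take a generic lift $\xi$ of a point of $A$, and put $s=s_m$ for a large $m$. Lift (6) to $\tilde M$. Since $\Gamma$ is discrete, there are one $g\in\Gamma$ and a small connected open set of $\eta$ close to $\xi$ on which

$$\phi_s\eta=dg(P_w\eta).$$

Here $w=w(\eta)$ is smooth, tangent to $F(\eta)$, and of length at most one. The vectors $\zeta=P_w\eta=dg^{-1}\phi_s\eta$ also fill a connected open set. Parallel transport within a flat is translation, so on this set

$$dg(\zeta)=P_\lambda\zeta, \tag{7}$$

where $\lambda=P_w(s\eta-w)$ is tangent to $F(\zeta)$ and $\|\lambda-s\zeta\|\le1$. For large $m$, each $\lambda_j$ with $j\ge1$ is nonzero.

Parallel transport preserves the length of each component of $\zeta$. Since (7) holds on an open set, $g$ cannot permute the factors nontrivially. So $g=(g_0,\dots,g_r)$. By (7), $g_0$ has identity linear part and is the translation by $\lambda_0$.

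*Step 2: transitive factors.* Put $e=\zeta_j/\|\zeta_j\|$, with base point $p$. Then (7) reads $dg_je=\phi_ae$, where $a\ne0$ depends smoothly on $\zeta$. Along any curve of vectors $\zeta$, the first variation of length gives

$$\dot a=\langle dg_je,dg_j\dot p\rangle-\langle e,\dot p\rangle=0 .$$

So $a$ is constant, and $dg_j=\phi_a$ on an open subset of the unit tangent bundle of $M_j$. By analyticity this holds on the whole bundle. Applying it to $-e$ gives $dg_j=\phi_{-a}$ as well. Hence $\phi_{2a}$ is the identity. Thus $M_j$ is a Besse manifold, in particular compact, and $g_j^2=\mathrm{id}$.

*Step 3: nontransitive factors.* Such a factor is symmetric. If it were of noncompact type, then $\lambda_j=\mathrm{Log}_p(g_jp)$ would depend only on the base point $p$. By $(*)$ it would vanish, which is false. So $M_j$ is compact.

By (7), $dg_j\zeta_j$ is tangent to $F_j(\zeta_j)$. Since it is tangent to only one maximal flat, $g_j$ preserves the compact set $F_j(\zeta_j)$. Suppose that $g_j$ had infinite order. The closure of the group it generates would be a compact Lie group of positive dimension preserving all of these flats. A nonzero Killing field would then be tangent to all of them, and by $(*)$ it would vanish on an open set. This is impossible, so $g_j$ has finite order.

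*Step 4: the finite cover.* Some power of $g$ is a *pure translation*, meaning a translation of $\mathbb R^k$ that acts trivially on the other factors. As $m\to\infty$ we have $\lambda_0/s_m\to\xi_0$. The linear span of the pure translations in $\Gamma$ therefore contains $\xi_0$ for a set of $\xi$ of positive measure, so it is all of $\mathbb R^k$. These translations form a discrete group, hence a lattice. The quotient of $\tilde M$ by this lattice has the form (3). It is compact, so it covers $M$ finitely.

*Step 5: the design.* Take $\xi\in W'$, tangent at the origin to an immersed totally geodesic flat torus $F=\mathbb R^l/\Lambda$ in $M$. Write $\xi^b\in TM$ for the translate of $\xi$ to $b\in F$. By compactness of $F^N$, there are $s_m\to\infty$ with $x_is_m\xi\to0$ in $F$ for all $i$. For any $\lambda\in\mathbb R^l$,

$$\big(\phi_{x_is_m}(\xi+\lambda/s_m)\big)_i\longrightarrow(\xi^{x_i\lambda})_i,$$

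so the limit belongs to $Z$. If $\lambda\in\Lambda$, its first and last entries both equal $\xi$.

Suppose that some $x_i$ is irrational. Then $\{(x_i\lambda)_i:\lambda\in\Lambda\}$ is an infinite subgroup of $F^N$, so it has nonzero elements tending to zero. The corresponding tuples contradict Lemma 2. Hence the design is commensurable. □

### 4.5 Uniqueness

The second theorem needs neither analyticity nor finite volume.

**Theorem 2** *Let $M$ be a connected, complete, smooth Riemannian manifold, and fix a design with at least three distinct values. Suppose that every $y\in M^N$ has a least-squares estimate, and that its fitted values are unique. Then $M$ is isometric to $\mathbb R^n$.*

Steps 1 and 2 of the proof adapt the classical theorem that a subset of Euclidean space with unique nearest points is convex (Motzkin 1935).

*Proof* The set $G$ is closed, and the nearest-point map $\Pi:M^N\to G$ is continuous because bounded closed sets are compact.

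*Step 1: minimizing segments extend to rays.* Let $\Pi(y)=\Phi(v)$, and let $\epsilon,\epsilon'$ be initial velocities of minimizing geodesics $[0,1]\to M^N$ from $\Phi(v)$ to $y$. Replacing one entry $\epsilon_i$ by $\epsilon_i'$ gives another such velocity. By the first variation formula, all of these velocities are orthogonal to $\mathcal T_v$. So $\langle\epsilon_i-\epsilon_i',J(x_i)\rangle=0$ for every Jacobi field $J$, and $\epsilon=\epsilon'$.

Each point thus has a unique minimizing segment to $G$. It follows that $d(\cdot,G)$ is $C^1$ off $G$, with unit gradient (see Mantegazza and Mennucci 2003). Peano's theorem and completeness give gradient curves for all forward time. Along them the distance to $G$ grows at unit rate. Every minimizing segment from $G$ therefore extends to a geodesic ray that realizes the distance to $G$ at each of its points.

*Step 2: every normal direction gives such a ray.* Let $v$ be regular, and use normal coordinates at $\Phi(v)$. Let $G_\infty$ be any limit of the sets $r_m^{-1}G$ with $r_m\downarrow0$. It contains $\mathcal T_v$.

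If $y\notin G_\infty$, a subsequence of $r_m^{-1}\Pi(r_my)$ converges to a nearest point $z\in G_\infty$. By Step 1, for every $t>0$ the open ball with center $z+t(y-z)$ and radius $t\|y-z\|$ misses $G_\infty$. So a hyperplane separates $y$ from $G_\infty$. Thus $G_\infty$ is convex, and the maps $r_m^{-1}\Pi(r_m\,\cdot)$ converge locally uniformly to the projection onto it.

If $G_\infty\ne\mathcal T_v$, then $G_\infty$ contains a closed ball $D$ of dimension $2n+1$. Compose the rescaled maps with orthogonal projection onto the affine span of $D$. On $D$ the compositions tend uniformly to the identity, so by Brouwer degree their images eventually have interior points. This is impossible, because $G$ is a smooth image of a $2n$-manifold. Hence $G_\infty=\mathcal T_v$.

For nonzero $\epsilon\in\nu_v$ it follows that $\Pi(r_m\epsilon)=o(r_m)$. The rays from $\Pi(r_m\epsilon)$ through $r_m\epsilon$ then converge to the ray in the direction $\epsilon$, which gives

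$$d(\mathrm{Exp}_{\Phi(v)}(r\epsilon),G)=r\|\epsilon\|\qquad(\epsilon\in\nu_v,\ r>0). \tag{8}$$

Choose a set $I$ of three indices with distinct covariates. Choose coefficients $c_i$, nonzero exactly on $I$, with $\sum c_i=\sum c_ix_i=0$ and $\sum c_ix_i^2=1$. For $v=0\in T_pM$ and any $u\in T_pM$, the vector $(c_iu)_i$ lies in $\nu_v$. By (8), every geodesic of $M$ minimizes. So each $\mathrm{Exp}_p$ is a diffeomorphism and $d^2$ is smooth.

*Step 3: the curvature vanishes.* Let $e,u\in T_pM$ be orthonormal. Put $v=Le$ with $L>0$ small, and work in a parallel frame along $\gamma=\gamma_v$. By (1), Jacobi fields with bounded initial data are affine on $[0,1]$ up to $O(L^2)$. Hence there is $\epsilon\in\nu_v$, supported on $I$, with $\epsilon_i=c_iu+O(L^2)$.

Take a variation of $\gamma$ through geodesics, with variation field $J$ and second variation $K=DJ/ds$. Appendix A shows that

$$K''+R(K,\gamma')\gamma'=-4R(J,\gamma')J'-(\nabla_{\gamma'}R)(J,\gamma')J-(\nabla_JR)(J,\gamma')\gamma'. \tag{9}$$

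Define

$$Q(J)=\sum_{i\in I}\langle\epsilon_i,K(x_i)\rangle,\qquad B(J)=\sum_{i\in I}\|J(x_i)^\perp\|^2,$$

where $\perp$ denotes the component orthogonal to $\epsilon_i$. Adding a Jacobi field to $K$ does not change $Q$, because $\epsilon\in\nu_v$. We may therefore compute $Q$ from the solution of (9) with zero initial data, and $Q$ is a quadratic form.

Let $y_i=\mathrm{Exp}(r\epsilon_i)$ with $r$ large. For $i\in I$, let $y_i'$ be the point at distance one from $\gamma(x_i)$ in the direction $\epsilon_i$. The function $d(\cdot,y_i')+d(y_i',y_i)$ touches $d(\cdot,y_i)$ from above at $\gamma(x_i)$. Consequently, at that point,

$$\mathrm{Hess}\,\tfrac12d(\cdot,y_i)^2(J,J)\le\|J\|^2+Cr\|J^\perp\|^2,$$

with $C$ independent of $r$ and of small $L$. For $i\notin I$ this Hessian equals $\|J\|^2$. By (8), $v$ minimizes $E_y$, so the second derivative of $E_y$ along the variation gives

$$0\le\sum_i\|J(x_i)\|^2+CrB(J)-rQ(J).$$

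Let $r\to\infty$, and repeat the argument with $-\epsilon$. This gives $|Q|\le CB$. By polarization and scaling,

$$|Q(J_1,J_2)|\le C\sqrt{B(J_1)B(J_2)}. \tag{10}$$

Take $J_1(0)=u$, $J_1'(0)=0$, and $J_2(t)=te$. Then $B(J_1)=O(L^4)$ and $B(J_2)=O(1)$, so the right side of (10) is $O(L^2)$. On the other hand, the polarized form of (9) with zero initial data gives $K''=-2LR(u,e)e+O(L^2)$. Therefore

$$Q(J_1,J_2)=-L\langle R(u,e)e,u\rangle+O(L^2).$$

Letting $L\to0$ shows that every sectional curvature is zero. Being complete and simply connected, $M$ is Euclidean. □

## 5 Examples

### 5.1 Rotations and Frames

The unit quaternions form a round sphere whose geodesics have period $2\pi$. With integer covariates, a least-squares estimate exists for all data, and it suffices to search speeds up to $\pi$ per unit of the covariate.

Now give $SO(3)$ a left-invariant metric that is not bi-invariant, as for a rigid body with unequal moments of inertia. Its universal cover $S^3$ is not a product, so (d) would force a periodic geodesic flow. But Euler's equations have no common period at unit energy. With three distinct moments they have nonperiodic separatrices, and with two they have arbitrarily slow precession. So all five conditions of Theorem 1 fail, even for three equally spaced covariates and for metrics arbitrarily close to the bi-invariant one. This includes the Stiefel manifold of orthonormal 2-frames in $\mathbb R^3$ with the metric induced from $\mathbb R^{3\times2}$.

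### 5.2 Shape Spaces, Surfaces, and Tensors

Kendall's space of planar shapes is a complex projective space whose geodesics have period $\pi$. If ages are recorded in whole years, a global least-squares estimate always exists, with speed at most $\pi/2$ per year. For an incommensurable design, existence fails for some data.

A compact analytic surface has a cover of the form (3) only if it is flat or Besse. So existence fails for some data, under every design considered here, on analytic tori embedded in $\mathbb R^3$ and on all compact analytic surfaces of negative Euler characteristic.

On hyperbolic space, and on positive-definite matrices of size at least two with the affine-invariant metric, $\Phi$ is proper and estimates always exist. The finite-volume hypothesis therefore cannot be dropped from Theorem 1. By Theorem 2, some data on these spaces have two different best fits, although every data set has a unique Fréchet mean.

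## 6 Discussion

For analytic manifolds of finite volume, Theorem 1 answers the global form of the question of whether geodesic least squares extends beyond symmetric spaces. Apart from Besse factors and finite quotients, existence for all data does not extend. When (d) fails, no bound on the size of the noise restores it, and the local estimate at a regular geodesic fails to be optimal with asymptotic probability at least one half. A speed limit or locality constraint is then part of the definition of the estimator. Theorem 2 accounts for the restriction that Fletcher (2013) needed in negative curvature, since nonzero curvature of either sign rules out a unique best fit for all data.

Several questions remain. The proof of Theorem 1 uses analyticity in several places, and we do not know whether the theorem holds for smooth metrics. We expect that the bound one half can be replaced by zero, and that almost every data set has no least-squares estimate when (d) fails. Neither statement is proved here. Finally, Theorem 2 does not say how large the residuals must be before uniqueness is lost.

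## Appendix A: Derivation of Equation (9)

Let $T$ and $J$ be the $t$- and $s$-derivatives of a variation through geodesics, and let $K=D_sJ$. We have $D_sT=J'$, $D_tT=0$, and $D_sD_t=D_tD_s+R(J,T)$. Differentiating the two terms of (1) in $s$ gives

$$D_sJ''=K''+(\nabla_TR)(J,T)J+R(J',T)J+2R(J,T)J',$$

$$D_s\big(R(J,T)T\big)=(\nabla_JR)(J,T)T+R(K,T)T+R(J,J')T+R(J,T)J'.$$

Their sum is zero. The first Bianchi identity gives $R(J,J')T+R(J',T)J=R(J,T)J'$, and (9) follows. □
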